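# Approximate inversion of tensor-structured matrices with hierarchical inverses

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton–Schulz iteration with truncation finds a structured approximation of $A^{-1}$ if it is started close enough to the result. We show how to reach such a starting value using only the structure of the result. Let $A$ be a matrix of order $N$ on a uniform grid of fixed dimension, given in the quantised tensor train format with ranks $r$, and let $\|A\|_2\le1$ and $\|A^{-1}\|_2\le\kappa$. Assume that, up to an error $10^{-5}\kappa^{-5}N^{-20}$, the inverse has tensor ranks $s$ and far-field blocks of rank $k$. Then a deterministic algorithm computes a quasi-optimal rank-$s$ approximation of $A^{-1}$, up to a tolerance $\varepsilon$. The number of arithmetic operations is polynomial in $r$, $s$, $k$, $\log N$, $\log\kappa$, $\log\log(1/\varepsilon)$ and the number of unknowns per grid point. No preconditioner, definiteness or structure of intermediate matrices is assumed. For band matrices in one dimension the far-field condition holds automatically. In contrast, unless NP = RP, low rank of the result does not permit a polynomial-time solution of a single tridiagonal system, nor the computation of $\sqrt A$ or $\operatorname{sign}(A)$ for a well-conditioned diagonal matrix.

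**Mathematics Subject Classification** 65F05 · 65F55 · 65F60 · 15A69 · 68Q17

## 1 Introduction

Suppose that a large matrix $A$ is given in a data-sparse format and that $f(A)$ has a good approximation in that format. One would like to compute this approximation at a cost governed by the sizes of the two representations. Hackbusch, Khoromskij and Tyrtyshnikov [12] solved the local version of this problem. For the inverse, their theorem concerns the iteration

$$X_j=X_{j-1}(2I-AX_{j-1})\qquad(j=1,2,\dots).\tag{1.1}$$

Once an iterate is close to $A^{-1}$, quasi-optimal truncation preserves the quadratic convergence until the level of the best approximation error is reached. In this phase only the result has to be structured. For the initial phase, starting from $X_0=\alpha I$, they report experiments with the Laplacian in which all iterates have low tensor rank.

The following example shows that this observation does not extend to other matrices. Let $n$ be a power of two, and let $A$ be block diagonal of order $N=2n^2$ with the blocks

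$$\begin{bmatrix}1+a^2&a\\ a&1\end{bmatrix},\qquad a=10(x-y),\quad 0\le x,y<n.\tag{1.2}$$

This matrix is tridiagonal and positive definite, with condition number $O(N^2)$. Both $A$ and $A^{-1}$ have ranks at most $3$ in the quantised tensor train (QTT) format of [15,18]. Nevertheless, one of the iterates (1.1) cannot be approximated with rank below $\sqrt{N/2}$, even to absolute accuracy $0.4$ (Sect. 4.2). A global method based only on the result must therefore avoid these iterates.

Earlier approaches need further information or give no guarantee.

- Explicit QTT inverses are known for special operators [14].
- Iterations with soft thresholding converge globally with controlled ranks, but their bounds grow like powers of the condition number [3]. For uniformly elliptic problems an explicit multilevel preconditioner removes this dependence [2].
- Alternating optimisation is used to compute QTT inverses and preconditioners [7,20,23], and (1.1) is used for entrywise reciprocals of tensors [8,25]. We know of no global bound on the cost of these methods in terms of the ranks of input and output.
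- Hierarchical factorisations such as [16] take at least $N$ operations and rely on compressible fill-in.

Our main result (Theorem 2.5) is a global counterpart of the theorem in [12] for the inverse. We assume that $A$ is a QTT matrix and that, to an accuracy polynomial in $1/(\kappa N)$, its inverse has low tensor ranks and low-rank far-field blocks. These are the two kinds of structure studied in [12]. A quasi-optimal QTT approximation of $A^{-1}$ can then be computed at a cost polynomial in the ranks and in $\log(\kappa N)$. In particular, if the ranks grow polylogarithmically with the accuracy, the cost is polylogarithmic in both the order and the condition number. The matrix $A$ may be indefinite or non-symmetric, and it need not be hierarchical itself.

The algorithm passes through the grid levels from fine to coarse. On each level it knows $A^{-1}$ modulo a coarse space. Every quantity that it stores approximates a *linear* function of $A^{-1}$, and so inherits the structure of the result. New entries are obtained from small least-squares problems, assembled by cross interpolation and verified through the residual. A Newton correction prevents the errors from being multiplied from level to level.

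Several ingredients have precedents. The output has the non-standard form of Beylkin, Coifman and Rokhlin [6]. Local least-squares problems underlie sparse approximate inverses [11], and right-hand sides with localised solutions appear in [13]. That a QTT matrix provides a common basis for all interactions on a level was pointed out in [7]. Our interpolation procedure is a noise-tolerant version of the algorithm of Beimel et al. [5] for learning multiplicity automata, and is related to TT-cross [21]. For a diagonal matrix whose inverse has exactly low rank, polynomial complexity already follows from [5].

Section 2 describes the algorithm and proves the main result, up to one proposition about a coarse problem. This proposition is proved in Sect. 3. Section 4 gives classes of matrices that satisfy the far-field condition, analyses (1.2), and shows that the analogous statements for linear systems, preconditioners, $\sqrt A$ and $\operatorname{sign}(A)$ fail unless NP = RP.

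## 2 Main result

### 2.1 Structured matrices

Fix the dimension $d$ and put $m=2^d$. Consider a grid with $2^L$ points in each direction, $L\ge1$, and $q$ unknowns per point, so that $N=qm^L$. On level $\ell\in\{0,\dots,L\}$ the grid is divided into dyadic boxes

$$t\in T_\ell:=\{0,\dots,2^\ell-1\}^d,$$

each containing $n_\ell=qm^{L-\ell}$ unknowns. A box is described by $\ell$ digits from $\{0,1\}^d$, the most significant first. Ordering the unknowns by these digits gives $\mathbb R^N=\mathbb R^{T_\ell}\otimes\mathbb R^{n_\ell}$. The corresponding blocks of a matrix $X$ are denoted by $X_{t't}$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. Distances refer to $\|\cdot\|$.

The Kronecker rank of $X$ on level $\ell$ is

$$\operatorname{rank}_\ell X:=\dim\operatorname{span}\{X_{t't}:t',t\in T_\ell\}\le\min(m^{2\ell},n_\ell^2)\le N .$$

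The set of structured matrices is

$$S_s:=\{X:\operatorname{rank}_\ell X\le s\text{ for }1\le\ell\le L\}.$$

This closed set consists of the tensor trains with $L+1$ cores and ranks at most $s$.

We use the standard arithmetic of this format [19]. Sums, products, transposes and entries can be computed exactly, at a cost polynomial in the number of cores, the mode sizes and the ranks. So can sums of squared entries over all indices with prescribed leading digits. Ranks at most add in sums and multiply in products. The same applies to rectangular matrices whose row or column index consists of $\ell$ digits and one further index. The TT-SVD truncation $R$ onto $S_s$ has polynomial cost and satisfies

$$\|X-R(X)\|\le\sqrt L\,\operatorname{dist}(X,S_s).\tag{2.1}$$

Let $\mathcal N_\ell$ be the set of residues of $\{-1,0,1\}^d$ modulo $2^\ell$. Boxes $t',t\in T_\ell$ are *near* if $t'-t\in\mathcal N_\ell$ modulo $2^\ell$, and *far* otherwise.

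**Assumption 2.1** The matrix $A\in\mathbb R^{N\times N}$ is given as a tensor train with ranks at most $r$. It satisfies $\|A\|_2\le1$, and $B:=A^{-1}$ satisfies $\|B\|_2\le\kappa$. With $\delta:=10^{-5}\kappa^{-5}N^{-20}$ and given integers $s\ge1$, $k\ge0$,

- **(T)** $\operatorname{dist}(B,S_s)\le\delta$;
- **(H)** on every level, each block $B_{t't}$ with $t'$ far from $t$ is within $\delta$, in the spectral norm, of a matrix of rank at most $k$.

Condition (H) holds if $B$ is within $\delta$ of a hierarchical matrix of block rank $k$ for the standard partition, in which non-touching boxes are admissible.

We count real arithmetic operations, square roots and comparisons. As usual, the SVD of an explicitly stored matrix is counted at cubic cost; it is needed only for $R$. Unless other parameters are named, *polynomial* means bounded by a polynomial in $L,q,r,s,k,\log\kappa$ which depends only on $d$.

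Fix $\tilde B\in S_s$ with $\|B-\tilde B\|\le\delta$. Together, the two conditions yield a far-field space common to all boxes of a level.

**Lemma 2.2** *For each $\ell$ there is a subspace $W_\ell\subset\mathbb R^{n_\ell}$ of dimension at most $sk$, with $W_0=\{0\}$, such that*

$$\|B_{t't}w\|\le3N\delta\|w\|\qquad\text{for all }w\perp W_\ell\text{ and all far pairs }t',t\in T_\ell .$$

*Proof* On level $0$ there are no far pairs. For $\ell\ge1$, choose among the far blocks of $\tilde B$ a basis of their span with maximal volume. It has $s'\le\min(s,N)$ elements. By Cramer's rule, every far block of $\tilde B$ is a combination of these with coefficients of modulus at most $1$.

Let $W_\ell$ be spanned by the first $k$ right singular vectors of each of the corresponding $s'$ blocks of $B$. A unit vector $w\perp W_\ell$ is mapped by each basis block of $\tilde B$ to a vector of norm at most $2\delta$. Hence $\|B_{t't}w\|\le(2s'+1)\delta\le3N\delta$. □

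### 2.2 Iteration over the levels

Define

$$\tau:=3N^2\delta,\qquad\gamma:=101\kappa^2N^8,\qquad\eta:=N\gamma\tau=3.03\cdot10^{-3}\kappa^{-3}N^{-9}.$$

Since $N\ge2L$ and $\kappa\ge1$, these numbers satisfy

$$\delta\le\tau\le2L\gamma\tau\le\eta\le\frac1{100N},\qquad\kappa\eta^2\le\tau.\tag{2.2}$$

On each level we shall meet the following problem, which is solved in Sect. 3.

**Proposition 2.3** *Let $0\le\ell<L$ and $1\le\mu,\nu\le n_\ell$. Let $C$ be an unknown matrix with blocks $C_{t't}\in\mathbb R^{\mu\times\nu}$, $t',t\in T_\ell$, and let $M$ and $F$ be given tensor trains with $N$ rows. Assume that*

*(a) $\kappa^{-1}\|x\|\le\|Mx\|\le2\|x\|$ for all $x$, $\|C\|_2\le\kappa$ and $\|MC-F\|\le\tau$;*

*(b) $\|C-\tilde C\|\le\tau$ for some $\tilde C$ with Kronecker ranks at most $s$ on the levels $1,\dots,\ell$;*

*(c) there is a subspace $W\subset\mathbb R^\nu$ of dimension at most $K$ such that*

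$$\sum_{t'\text{ far from }t}\|C_{t't}w\|^2\le\tau^2\|w\|^2\qquad(t\in T_\ell,\ w\perp W).$$

*Then one can compute a matrix $u$ with $\nu$ rows and at most $K\log_2(\kappa/\tau)$ orthonormal columns, and a tensor train $Y$, such that*

$$\|Y-C\,(I\otimes(I-uu^\top))\|\le\gamma\tau .$$

*The ranks of $Y$ are polynomial in $s,\mu,\nu,\log(\kappa N)$. The cost is polynomial in these quantities, in $K$ and $q$, and in the ranks of $M$ and $F$.*

**Theorem 2.4** *Under Assumption 2.1, a tensor train $X$ with $\|X-B\|\le\eta$ can be computed deterministically at polynomial cost.*

*Proof* For $\ell=L,L-1,\dots,0$ we construct matrices $U_\ell,V_\ell$ with $n_\ell$ rows and orthonormal columns, and a tensor train $X_\ell$, such that

$$\big\|X_\ell-\big(B-(I\otimes V_\ell V_\ell^\top)\,B\,(I\otimes U_\ell U_\ell^\top)\big)\big\|\le2(L-\ell)\gamma\tau.\tag{2.3}$$

We start with $U_L=V_L=I_q$ and $X_L=0$. As soon as $U_\ell$ or $V_\ell$ has no columns, we stop and return $X_\ell$. By (2.2), its error is at most $\eta$.

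*The coarse problem.* Suppose that (2.3) holds on level $\ell+1$. Put $X=X_{\ell+1}$ and

$$\hat U=I_m\otimes U_{\ell+1},\quad\hat V=I_m\otimes V_{\ell+1},\quad\mathbf U=I_{T_\ell}\otimes\hat U,\quad\mathbf V=I_{T_\ell}\otimes\hat V .$$

The part of $B$ that is still missing is $\mathbf VC\mathbf U^\top$, where $C:=\mathbf V^\top B\mathbf U$. Define

$$P:=I-\mathbf V\mathbf V^\top,\qquad E:=P(I-XA).$$

Since $P\mathbf V=0$, we have $E=P(B-\mathbf VC\mathbf U^\top-X)A$. Hence $\|E\|\le\eta$ by (2.3).

From $EB=PB-PX$ we obtain

$$(I-E)B=\mathbf V\mathbf V^\top B+PX .$$

Multiply this identity by $A(I+E)$ from the left and by $\mathbf U$ from the right. The result is

$$MC-F=-AE^2B\mathbf U,\tag{2.4}$$

with the computable matrices

$$M:=A(I+E)\mathbf V,\qquad F:=\mathbf U-A(I+E)PX\mathbf U .$$

We verify the hypotheses of Proposition 2.3. By (2.4) and (2.2), $\|MC-F\|\le\kappa\eta^2\le\tau$. Clearly $\|M\|_2\le2$ and $\|C\|_2\le\kappa$. Because $\mathbf V^\top E=0$,

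$$\kappa\|Mx\|\ge\|(I+E)\mathbf Vx\|\ge\|\mathbf V^\top(I+E)\mathbf Vx\|=\|x\| .$$

This proves (a). Condition (b) holds with $\tilde C=\mathbf V^\top\tilde B\mathbf U$.

For (c), take $W=\hat U^\top W_\ell$. If $w\perp W$, then $\hat Uw\perp W_\ell$. Moreover $C_{t't}=\hat V^\top B_{t't}\hat U$. By Lemma 2.2, the sum in (c) is at most $N(3N\delta)^2\|w\|^2\le\tau^2\|w\|^2$. We may take $K=sk$, and $K=0$ if $\ell=0$.

*The update.* Proposition 2.3 yields $u$ and $Y$. Now apply the same construction to $A^\top$ and $X^\top$, with the roles of $\mathbf U$ and $\mathbf V$ exchanged. After transposition, it yields $v$ and $Y'$ with

$$\|Y'-(I\otimes(I-vv^\top))\,C\|\le\gamma\tau .$$

Thus $D:=Y+Y'(I\otimes uu^\top)$ is within $2\gamma\tau$ of

$$C-(I\otimes vv^\top)\,C\,(I\otimes uu^\top).$$

Consequently, (2.3) holds on level $\ell$ for

$$U_\ell:=\hat Uu,\qquad V_\ell:=\hat Vv,\qquad X_\ell:=X+\mathbf VD\mathbf U^\top.\tag{2.5}$$

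On level $0$ we have $K=0$, so $u$ has no columns and the process stops.

*The cost.* On all levels, $U_\ell$ and $V_\ell$ have at most

$$K_*:=\max\{q,\ sk\log_2(\kappa/\tau)\}$$

columns. The recursion (2.5) represents them as tensor trains with ranks at most $K_*$. Hence $\mu,\nu\le mK_*$, and the ranks of $D$ have a polynomial bound which is independent of the ranks of $X$.

On levels $j\le\ell$, the ranks of $\mathbf VD\mathbf U^\top$ are those of $D$. On levels $j>\ell$, all its blocks have the form $V_jZU_j^\top$, so its rank is at most $K_*^2$. Each $X_\ell$ is a sum of at most $L$ such terms and therefore has polynomial ranks. The matrices $E$, $M$ and $F$ are formed from $A,X,\mathbf U,\mathbf V$ by a fixed number of sums and products. Thus each of the at most $2L$ applications of Proposition 2.3 has polynomial cost. □

The factor $I+E$ in (2.4) is a Newton correction modulo the coarse space. It makes the defect of the coarse equation quadratic in the error accumulated so far. This is why the errors of the levels only add up.

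### 2.3 Iteration with truncation

The matrix from Theorem 2.4 lies in the neighbourhood where the local argument of [12, Theorem 2.4] applies. We repeat this short argument with our constants.

**Theorem 2.5** *Let Assumption 2.1 hold and let $0<\varepsilon<1/4$. A deterministic algorithm computes $Y\in S_s$ with*

$$\|Y-A^{-1}\|\le\max\big\{2\sqrt L\,\operatorname{dist}(A^{-1},S_s),\ \varepsilon\big\}.$$

*The number of operations is polynomial in $L,q,r,s,k,\log\kappa$ and $\log\log(1/\varepsilon)$.*

*Proof* Take $X$ from Theorem 2.4 and define

$$Y_0:=R(X),\qquad Y_j:=R\big(Y_{j-1}(2I-AY_{j-1})\big).$$

Put $e=\operatorname{dist}(B,S_s)$, $e_j=\|Y_j-B\|$ and $\beta=4\sqrt L$. By (2.1), every matrix $Z$ satisfies

$$\|R(Z)-B\|\le2\sqrt L\,\|Z-B\|+\sqrt L\,e .$$

Together with $Y(2I-AY)-B=-(Y-B)A(Y-B)$, this gives

$$e_0\le3\sqrt L\,\eta,\qquad e_j\le\max\{\beta e_{j-1}^2,\ 2\sqrt L\,e\}.$$

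By (2.2), $\beta e_0\le1/2$ and $2\beta\sqrt L\,e\le1$. Induction yields

$$e_j\le\max\{\beta^{-1}2^{-2^j},\ 2\sqrt L\,e\}.$$

Hence $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps suffice. □

**Remark 2.6** The residual $\|I-AY\|$ can be evaluated at polynomial cost. The output can therefore be checked without knowing whether (T) and (H) hold.

## 3 Solution of the coarse problem

### 3.1 General framework

We shall repeatedly enlarge a space by vectors on which the current approximation fails. A volume estimate bounds the number of such steps.

**Lemma 3.1** *Let $a_1,\dots,a_j$ be vectors in a Euclidean space of dimension at most $n$. Let $W$ be a subspace of dimension at most $K$, and let $\Gamma\ge2\xi>0$. Suppose that for all $i$*

$$\|a_i\|\le\Gamma,\qquad\operatorname{dist}(a_i,W)\le\xi,\qquad\operatorname{dist}\big(a_i,\operatorname{span}\{a_1,\dots,a_{i-1}\}\big)\ge2\sqrt n\,\xi .$$

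*Then $j\le K\log_2(\Gamma/\xi)$.*

*Proof* We may assume $j>K$. The vectors are independent, so $j\le n$. All singular values of $[a_1,\dots,a_j]$ are at most $\sqrt n\,\Gamma$, and all but the first $K$ are at most $\sqrt n\,\xi$. Their product equals the product of the successive distances. Therefore

$$(2\sqrt n\,\xi)^j\le(\sqrt n\,\Gamma)^K(\sqrt n\,\xi)^{j-K},$$

that is, $2^j\le(\Gamma/\xi)^K$. □

### 3.2 Cross interpolation with counterexamples

The next lemma adapts the method of [5] to tensors that are only approximately of low rank.

**Lemma 3.2** *Let $g$ be a tensor with $h$ modes of sizes at most $b$ and with $n$ entries, any of which can be requested. Let $\Gamma\ge2\xi>0$. Suppose that $\|g\|\le\Gamma$ and $\|g-g_0\|\le\xi$ for some $g_0$ with tensor train ranks at most $s_0$, where $s_0\ge1$. Put $\rho=\lceil s_0\log_2(\Gamma/\xi)\rceil$.*

*There is a deterministic procedure which proposes a tensor train $\hat g$, and makes a new proposal whenever it is given an index $x$ with*

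$$|g(x)-\hat g(x)|>6n^2\xi.\tag{3.1}$$

*This can happen at most $h\rho$ times. The ranks of the proposals are polynomial in $b$ and $\rho$. The number of operations and requests is polynomial in $h$, $b$ and $\rho$.*

*Proof* Merge consecutive modes from the left, closing a group as soon as its size reaches $2\rho$. This gives modes $\Sigma_1,\dots,\Sigma_{h'}$ of sizes at most $2\rho b$, all but the last of size at least $2\rho$. Hence

$$(2\rho)^{h'-1}\le n.\tag{3.2}$$

It suffices to work with these modes, since splitting them again increases the ranks by a factor of at most $2\rho b$. If $h'=1$, we read all of $g$.

*The proposals.* For $1\le j<h'$ we keep a list $\mathcal J_j$ of suffixes from $\Sigma_{j+1}\times\dots\times\Sigma_{h'}$. Initially the lists are empty.

Let $\mathcal I_0$ consist of the empty prefix. For $j=1,\dots,h'-1$, consider the rows $(g(z,y))_{y\in\mathcal J_j}$ with $z\in\mathcal I_{j-1}\times\Sigma_j$. Choose a basis among them in which every row has coefficients of modulus at most $2$. Such a basis, called a 2-approximate barycentric spanner, can be computed in polynomially many operations [1].

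Denote its index set by $\mathcal I_j$ and the coefficients by $\lambda_j(z,z')$. Then $|\mathcal I_j|\le|\mathcal J_j|$, and the defect

$$e_j(z,y):=g(z,y)-\sum_{z'\in\mathcal I_j}\lambda_j(z,z')\,g(z',y)$$

vanishes for $y\in\mathcal J_j$. Put $g^{(0)}=g$ and

$$g^{(j)}(x):=\sum_{z_1\in\mathcal I_1,\dots,z_j\in\mathcal I_j}\lambda_1(x_1,z_1)\,\lambda_2(z_1x_2,z_2)\cdots\lambda_j(z_{j-1}x_j,z_j)\,g(z_j,x_{>j}).$$

The proposal is $\hat g:=g^{(h'-1)}$. It is an explicit tensor train with ranks $|\mathcal I_j|$.

*The counterexamples.* We show inductively that $|\mathcal J_j|\le\rho$ for all $j$. Under this bound, $g^{(j-1)}(x)-g^{(j)}(x)$ is a combination of the numbers $e_j(zx_j,x_{>j})$, $z\in\mathcal I_{j-1}$. The moduli of its coefficients sum to at most $(2\rho)^{j-1}$. By (3.2), the sum of these bounds over $j$ is at most $n$.

If $x$ satisfies (3.1), there are therefore $j$ and $z\in\mathcal I_{j-1}$ with

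$$|e_j(zx_j,x_{>j})|>6n\xi .$$

We find such a pair by inspection, append $x_{>j}$ to $\mathcal J_j$, and recompute the proposal.

Consider the full columns $g(\cdot,y)$, $y\in\mathcal J_j$, of the $j$th unfolding of $g$. They have norm at most $\Gamma$. Each is within $\xi$ of the column space of the same unfolding of $g_0$, whose dimension is at most $s_0$.

The defect $e_j(zx_j,y)$ is a linear functional of the column $g(\cdot,y)$. Its norm is at most $1+2|\mathcal I_j|^{1/2}\le3\sqrt n$. It vanishes on the earlier columns and exceeds $6n\xi$ in modulus on the new one. Thus each new column has distance more than $2\sqrt n\,\xi$ from the span of its predecessors. Lemma 3.1 shows that the enlarged list still has at most $\rho$ elements. □

### 3.3 Application to the coarse problem

*Proof of Proposition 2.3.* For any matrix with block columns indexed by $T_\ell$, a subscript $t$ denotes its $t$th block column.

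*Local problems.* Let $Z_t$ minimise $\|F_t-MZ_t\|$ among the block columns that vanish on all boxes far from $t$. Put

$$G_t:=F_t-MZ_t .$$

This least-squares problem has at most $3^d\mu$ unknowns for each of its $\nu$ right-hand sides. It has full column rank by (a). The non-zero blocks of $Z_t$ and the matrix $G_t^\top G_t$ can be computed from polynomially many entries of $M^\top M$, $M^\top F$ and $F^\top F$.

As $G_t$ is an orthogonal projection of $F_t$, we have $\|G_t\|_2\le2\kappa+\tau\le3\kappa$. For $w\perp W$, compare $Z_tw$ with the near part of $C_tw$ and use (a) and (c). This gives

$$\|G_tw\|\le3\tau\|w\|\qquad(w\perp W).\tag{3.3}$$

Conversely, let $p$ be an orthogonal projector on $\mathbb R^\nu$. Since $M(C_t-Z_t)=(MC_t-F_t)+G_t$,

$$\|(C_t-Z_t)p\|\le\kappa(\tau+\|G_tp\|).\tag{3.4}$$

*Construction of $u$.* Start with an empty matrix $u$, and always put $p=I-uu^\top$. Call a box $t$ *bad* if $\|G_tp\|>6N\tau$, and *good* otherwise.

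Suppose that a bad box is encountered. Since $\nu\le N$, some column $z$ of $G_tp$ has norm larger than $6\sqrt N\tau$. The vector

$$a:=G_t^\top z/\|z\|$$

can be computed from $G_t^\top G_t$ and $p$. It satisfies $\|a\|\le3\kappa$, and $\operatorname{dist}(a,W)\le3\tau$ by (3.3). One component of $pa$ equals $\|z\|$, so $\|pa\|>6\sqrt N\tau$.

We append $pa/\|pa\|$ to $u$ and restart the interpolation described below. By Lemma 3.1, with $n=N$, $\Gamma=3\kappa$ and $\xi=3\tau$, there are at most $K\log_2(\kappa/\tau)$ restarts.

*The tensor to be interpolated.* Fix the current $p$. For $t\in T_\ell$ and $\sigma\in\mathcal N_\ell$, let $g(t,\sigma)\in\mathbb R^{\mu\times\nu}$ be the block in position $t+\sigma$ of

$$Z_tp\quad\text{if $t$ is good},\qquad C_tp\quad\text{if $t$ is bad}.$$

We regard $g$ as a tensor whose first $\ell$ modes are the digits of $t$. Its last mode, of size at most $3^d\mu\nu$, comprises $\sigma$ and the position inside the block. It has at most $N^2$ entries. The values at bad boxes serve only for the analysis, because a request for one of them causes a restart.

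Put $g_0(t,\sigma):=\tilde C_{t+\sigma,t}\,p$. By (3.4), $\|(C_t-Z_t)p\|\le7\kappa N\tau$ for every good box. Summing over the boxes and using (b) and (2.2), we obtain

$$\|g-g_0\|\le\xi:=8\kappa N^2\tau\le1,\qquad\|g\|\le\Gamma:=2\kappa N .$$

To bound the ranks of $g_0$, split $t$ after $j$ digits. The first $j$ digits of $t+\sigma$ are obtained from those of $t$ by adding a carry from $\{-1,0,1\}^d$. This carry depends only on $\sigma$ and the remaining digits. For each value of the carry, a Kronecker representation of $\tilde C$ on level $j$ supplies at most $s$ separated terms. Hence $g_0$ has ranks at most $3^ds$.

We may therefore run the procedure of Lemma 3.2 on $g$. Its threshold (3.1) is at most $48\kappa N^6\tau$.

*Testing a proposal.* Given $\hat g$, define $Y$ by $Y_{t+\sigma,t}=\hat g(t,\sigma)$, with all far blocks zero. This is a sum of at most $3^d$ block diagonal tensor trains, each multiplied by a cyclic shift of ranks at most $2^d$. Compute

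$$\Delta:=MY-F(I\otimes p).$$

If $\|\Delta\|\le100\kappa N^8\tau$, we stop. In this case (a) gives the required estimate

$$\|Y-C(I\otimes p)\|\le\kappa(\|\Delta\|+\tau)\le\gamma\tau .$$

Otherwise, choose the digits of a box $t$ one after another, each time keeping the part of $\Delta$ with the largest norm. Since $|T_\ell|\le N$ and $N\ge2$, this gives

$$\|\Delta_t\|\ge\|\Delta\|/\sqrt N>141\kappa N^7\tau .$$

If $t$ is bad, we enlarge $u$ and restart. If $t$ is good, we use

$$\Delta_t=M(Y_t-Z_tp)-G_tp,\qquad\|G_tp\|\le6N\tau\le\kappa N^7\tau .$$

It follows that $\|Y_t-Z_tp\|>70\kappa N^7\tau$. This block column has at most $N^2$ entries, so one of them exceeds $70\kappa N^6\tau$ in modulus. We find it by inspecting the near blocks. It is a counterexample in the sense of (3.1), and we pass it to the procedure.

Until a restart occurs, the procedure receives only true entries of $g$ and valid counterexamples. By Lemma 3.2 it makes polynomially many proposals, whose ranks are polynomial in $s,\mu,\nu$ and $\log(\kappa N)$. The number of restarts is polynomial as well. Thus the stopping test is met at the stated cost. □

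## 4 Examples and limitations

### 4.1 Matrices satisfying the far-field condition

**Corollary 4.1** *Let $d=1$ and $A_{ij}=0$ for $|i-j|>k$. Then Theorem 2.5 holds without hypothesis (H).*

*Proof* Split the indices into $\{1,\dots,i\}$ and $\{i+1,\dots,N\}$. Both off-diagonal blocks of $A$ have rank at most $k$. By the nullity theorem [10], the corresponding blocks of $A^{-1}$ have the same ranks. Every far block of $A^{-1}$ is contained in such a block for some $i$. □

The proof applies to every quasiseparable matrix of order $k$. The case $k=0$ is the entrywise reciprocal of a tensor train with binary modes. Its cost depends only logarithmically on the ratio of the largest and smallest moduli of the entries.

In higher dimensions, (H) is the subject of the approximation theory that began with [4]. For example, fix a coercive scalar second-order boundary value problem with bounded coefficients in dimension $2$ or $3$, discretised on quasi-uniform simplicial meshes. By [9, Theorem 2.4], each admissible block of the inverse stiffness matrix has an approximation of rank $O(j^{d+1})$ with spectral error $O(N2^{-j})$.

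For linear elements on our grid, the far blocks on levels $\ell<L$ are admissible, and those on level $L$ are scalars. Since $\kappa$ is polynomial in $N$, condition (H) holds with $k=O(\log^{d+1}N)$ after scaling. Only the tensor condition (T) remains.

### 4.2 Newton iterates for the example (1.2)

Let $d=1$, $q=2$ and $2^L=n^2$, with the digits of $x$ preceding those of $y$. The inverse of the block (1.2) is

$$\begin{bmatrix}1&-a\\-a&1+a^2\end{bmatrix}.$$

On every level, $a=a'+a''$, where $a'$ depends on the leading digits and $a''$ on the others. The entries of $A$ and $A^{-1}$ are polynomials of degree at most two in $a'$. Hence both matrices belong to $S_3$. After scaling, Assumption 2.1 holds with $r=s=3$, $k=0$ and $\kappa=O(N^2)$.

**Proposition 4.2** *Let $n\ge2$ and $X_0=\alpha I$ with $0<\alpha\le1/\|A\|_2$. Choose $j$ with $1\le2^j\alpha<2$, and let $X_j$ be the iterate (1.1). Then every $Z$ with $\|Z-X_j\|\le0.4$ has $\operatorname{rank}_{L/2}Z\ge n$.*

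*Proof* We have $X_j=\varphi(A)$ with $\varphi(\lambda)=(1-(1-\alpha\lambda)^{2^j})/\lambda$. On the spectrum of $A$,

$$0\le\varphi(\lambda)\le\min(2,1/\lambda)\le\frac3{1+\lambda}.$$

Let $H_{xy}$ be the upper left entry of the block of $X_j$ belonging to $(x,y)$. For $x=y$ the block (1.2) is the identity, so $H_{xx}=\varphi(1)\ge1-\exp(-1)>0.63$. For $x\ne y$, comparison with $3(I+A)^{-1}$ gives

$$0\le H_{xy}\le\frac6{4+a^2}\le\frac{0.06}{(x-y)^2}.$$

The off-diagonal row and column sums of $H$ are smaller than $0.2$. Thus its smallest singular value exceeds $0.4$. Finally, $H$ is an $n\times n$ submatrix of the unfolding of $X_j$ on level $L/2$. The corresponding submatrix for $Z$ is therefore non-singular. □

### 4.3 Linear systems, preconditioners and the calculation of $\sqrt A$

Theorem 2.5 uses the structure of the whole inverse, to high accuracy. We now show that several natural variants are intractable, already for the band matrices of Corollary 4.1. Hardness of finding a solution that is known to have low rank was shown for ground states of spin chains in [22].

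**Theorem 4.3** *Let $d=q=1$ and fix $0<\theta\le1$. In each task below, $A$ is given as a tensor train with rational cores and ranks $r$, and is promised to have the stated properties. The output may be a tensor train of any ranks. Unless NP = RP, none of the tasks can be solved in time polynomial in the length of the input.*

*(a) $A$ is tridiagonal and positive definite with condition number at most $rN^2$. For the last unit vector $b$, the solution $A^{-1}b$ has ranks at most $2$. Approximate it with entrywise error less than $1/2$.*

*(b) $A$ is diagonal, $\|A-I\|_2\le\theta$ and $\sqrt A\in S_r$. Find $Z$ with $\|Z-\sqrt A\|\le1/2$.*

*(c) $A$ is diagonal, $\|A^2-I\|_2\le\theta$ and $\operatorname{sign}(A)\in S_2$. Find $Z$ with $\|Z-\operatorname{sign}(A)\|\le1/2$.*

*(d) $A$ is diagonal and positive definite, and some diagonal $X_*\in S_2$ satisfies $\|I-AX_*\|_2\le\theta$. Find $Z$ with $\|I-AZ\|_2\le1/2$.*

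*Proof* By [24], NP = RP if one can find in polynomial time the satisfying assignment of every CNF formula that has exactly one. We reduce this problem to each task. Indices $0,\dots,N-1$ are identified with strings of $L$ bits.

(a) Let the formula have $L$ variables, $c$ clauses and the solution $x^*$. Let $a(x)$ be the number of clauses violated by $x$. The indicator of violating a single clause has rank one, so $a$ has ranks at most $c$. Put $(\nabla v)_i=v_i-v_{i-1}$ with $v_{-1}=0$, and

$$A:=\nabla^\top\operatorname{diag}(a)\nabla+bb^\top .$$

Since $\nabla$ has ranks at most $2$, this matrix has a representation with ranks $r=4c+1$. Also $\|A\|_2\le r$, and

$$v^\top Av\ge\sum_{i\ne x^*}(\nabla v)_i^2+v_{N-1}^2 .$$

Each $v_i$ is a signed sum of at most $N$ of the quantities squared on the right: sum from the left end if $i<x^*$, and from the right end otherwise. Hence $\|v\|^2\le N^2v^\top Av$, which gives the bound on the condition number.

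The step vector $u$ with $u_i=0$ for $i<x^*$ and $u_i=1$ for $i\ge x^*$ has ranks at most $2$. It solves $Au=b$, because $a(x^*)=0$. Bisection on an approximation of $u$ finds $x^*$.

For the other parts, write the formula as a circuit of NAND gates. Introduce one bit for each variable and two adjacent bits for the operands of each gate. Over $\mathbb F_2$, the output of a gate with operands $x_i,x_{i+1}$ is $1+x_ix_{i+1}$. Require that each operand equals the variable or gate output to which it is wired, and that the final output is $1$.

These conditions form a system $\psi(x)=0$ of $c'$ equations over $\mathbb F_2$ with exactly one solution $x^*$. For $y\in\mathbb F_2^{c'}$, the function $(-1)^{y\cdot\psi(x)}$ is a product of functions of single bits and of disjoint adjacent pairs. It therefore has ranks at most $2$.

By [17], one can construct in polynomial time a multiset $\mathcal Y\subset\mathbb F_2^{c'}$ over which every non-trivial character has mean of modulus at most $\theta/5$. The tensor

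$$f(x):=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}(-1)^{y\cdot\psi(x)}$$

has ranks at most $2|\mathcal Y|$ and satisfies

$$f(x^*)=1,\qquad|f(x)|\le\theta/5\quad(x\ne x^*).$$

Let $\Pi\in S_1$ be the diagonal projector onto the index $x^*$. We use the fact that an entry carrying more than half of the squared norm of a tensor train can be found digit by digit.

(b), (c) The matrix $G:=\operatorname{diag}(1-2f)$ has ranks at most $r_0=2|\mathcal Y|+1$, and

$$\|G^2-I\|_2\le\theta,\qquad\sqrt{G^2}=G+2\Pi,\qquad\operatorname{sign}(G)=I-2\Pi .$$

Take $A=G^2$ with $r=r_0^2\ge r_0+1$ in (b), and $A=G$ in (c). Then $Z-G$, respectively $I-Z$, is within $1/2$ of $2\Pi$. Its dominant entry reveals $x^*$.

(d) We may assume $N>\max(16,2/\theta)$, since smaller instances can be solved by enumeration. Take

$$A:=\operatorname{diag}(1+1/N-f),\qquad X_*:=I+(N-1)\Pi .$$

Then $\|I-AX_*\|_2\le\theta/5+1/N\le\theta$. Any admissible output satisfies $|1-A_{xx}Z_{xx}|\le1/2$ for all $x$. Hence $Z_{x^*x^*}\ge N/2$, while $|Z_{xx}|<2$ for $x\ne x^*$. As $N^2/4>4N$, the diagonal of $Z$ reveals $x^*$. □

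The reductions use only polynomially many rational operations and comparisons. They therefore also apply in the arithmetic model of Sect. 2: a polynomial bound there for one of these tasks would give one for uniquely satisfiable formulas in the same model.

Part (b) applies in particular to the square root iterations discussed in [12, Sect. 4.2]. Unless NP = RP, no polynomial-time truncation rule makes them succeed in polynomially many steps whenever $A$ and $\sqrt A$ have low ranks, even if $\|A-I\|_2$ is small. Part (d) shows that (T) cannot be replaced by the mere existence of a good structured preconditioner.

## 5 Concluding remarks

For a QTT matrix whose inverse has low tensor ranks and low far-field ranks in the sense of Assumption 2.1, the structure of the result suffices for computing it. The condition number enters the operation count only through its logarithm. Unless NP = RP, the corresponding statement fails for single linear systems, for the square root and for the sign function.

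Our result concerns complexity in exact arithmetic. The exponents in $\delta$ and the degree of the polynomial bound have not been optimised, and we have not analysed rounding errors or practical performance. It remains open whether hypothesis (H) can be dropped for general tensor train matrices.
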